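# Bootstrapping Approximate Counters when Self-Reducibility Branches

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinclair and Jerrum showed that, for a self-reducible relation, a counter which errs by a polynomial factor can be turned into a fully-polynomial randomised approximation scheme. Their notion of self-reducibility splits a solution set into a disjoint union of smaller ones. We determine what becomes of the theorem when Cartesian products of solution sets are allowed as well.

Suppose that derivations have size at most $n$ and that a counter within ratio $r\ge 2$ is available on every subinstance, where $n\ge 12\lg r$. We show that the number of black-box queries needed to count within ratio $3/2$ is

$$(n/\lg r)^{\lg r},$$

up to factors polynomial in $n$ and $r$. The lower bound applies to any improvement of the ratio below $\lfloor r\rfloor$, and also to almost uniform generation. Black-box bootstrapping at polynomial cost is therefore possible precisely when the ratio is bounded.

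The failure extends to ordinary computation if some problem with unique $m$-bit witnesses has no randomised algorithm of time $2^{O(\sqrt m)}$. In that case, for each rational $\beta>0$, some relation of this kind can be counted in polynomial time within ratio $1+n^\beta$ on inputs of length $n$, but with no smaller exponent.

## Synopsis

One of the most surprising results in Sinclair's thesis [14, Theorem 4.6 and Corollary 4.7], published jointly with Jerrum [15], is that approximate counting is robust. If a self-reducible relation can be counted in polynomial time within ratio $1+O(n^\beta)$ for one real $\beta$, then it can be so counted for every $\beta$. The earlier reductions of Jerrum, Valiant and Vazirani [8] needed a counter that was already very accurate. The improvement comes from a Markov chain which walks up and down the tree of partial solutions, guided by the crude counts.

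We ask how far this theorem can be extended. Its only structural hypothesis is self-reducibility, which is meant to capture structures built inductively from smaller ones. The formal definition, however, allows a choice to leave just *one* subproblem behind. Many inductive constructions leave two: a binary tree has two subtrees, and a triangle in a triangulation separates two polygons. We call such constructions *branching*. With exact counts the distinction is immaterial, because the counts can be multiplied, as in the recursive method of random generation [4]. With crude counts the errors are multiplied too.

We show that robustness fails for branching constructions. Our example hides one marked item among quasi-polynomially many, and alternately squares and dilutes its effect on the count. The two operations cancel exactly, so that a counter which ignores the marked item stays within ratio $r$ on every subinstance. Any better counter must find the item. Taking powers of an instance is the classical way to *improve* a counter (see [16] and [14, Theorem 4.11], where the observation is credited to Edwards). Here it is the source of the difficulty.

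We then show that the example is optimal up to polynomial factors. This is the larger part of the work, since the natural recursive estimator has twice the required exponent. To close the gap we screen the two factors of a product with gradually increasing budgets, and abandon most products long before either factor is known accurately.

The earlier work on bootstrapping known to us concerns the case without products. Hayes and Sinclair [6] accelerate the chain by lifting it, and Liu and Yin [11] use it with superpolynomial ratios. Clinch, Gaspers, Mackenzie and Wang [3] exploit upper bounds along a self-reduction in exponential-time counting. Products do arise in counting the words of a context-free language, where the quasi-polynomial algorithm of Gore *et al.* [5] was improved to a polynomial one by Meel and de Colnet [12]. In that problem there are only polynomially many subinstances, and the difficulty is that unions overlap. In ours the unions are disjoint, but the subinstances are too numerous to list. For our problem, a routine application of [15] gives the upper bound $n^{O(\lg r)}$, and we know of no earlier superpolynomial lower bound.

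Section 1 gives the definitions and states the main theorem. Section 2 presents the example and its consequences, both unconditional and conditional. Section 3 develops the matching algorithm. Throughout, $\lg$ denotes the logarithm to base 2.

## 1 Preliminaries

### 1.1 Branching self-reducibility

A *scheme* is a set of *instances*. Each instance $x$ has a positive integer *size* $l(x)$ and a solution set $R(x)\subseteq\{0,1\}^*$, and is of one of three types.

**(br1)** An *atom*. Here $R(x)$ is empty or consists of the empty string.

**(br2)** A *union*, with children $x_0,x_1$ of size at most $l(x)-1$. Here
$$R(x)=\{0y:y\in R(x_0)\}\cup\{1y:y\in R(x_1)\}.$$

**(br3)** A *product*, with children $x_0,x_1$ such that $l(x_0)+l(x_1)\le l(x)-1$. Here
$$R(x)=\{yz:y\in R(x_0),\ z\in R(x_1)\}.$$

Write $Z(x)=|R(x)|$. By induction each $R(x)$ is prefix-free, so $Z(x)=Z(x_0)Z(x_1)$ at a product. The derivation of any one solution of $x$ has at most $l(x)$ nodes, and $Z(x)\le 2^{l(x)}$.

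A relation is *branching self-reducible* if it is given by a scheme whose instances are all strings, subject to the following conditions. The type, size and children of an instance, and the count of an atom, are computable in polynomial time. The size $l(x)$ is polynomially bounded in $|x|$. Finally, no child is a longer string than its parent. If products are forbidden, this is the self-reducibility of [14, Section 1.1], up to encoding and the use of binary choices.

A family of instances is *closed* if it contains the children of its members.

**Example 1.1** Fix a context-free grammar in Chomsky normal form. Consider the derivation trees with root $A$ and $m>1$ leaves. They form a disjoint union, over productions $A\to BC$ and integers $0<i<m$, of products of two smaller sets of the same kind. Breaking the large union into binary ones gives a scheme. □

### 1.2 The cost of bootstrapping

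A *counter within ratio* $r$ is a function $\mathcal C$ with $Z(x)/r\le\mathcal C(x)\le rZ(x)$ for every instance $x$. A randomised counter must meet these bounds with probability at least $3/4$. A *fully-polynomial* (f.p.) randomised counter achieves ratio $1+\epsilon$ in time polynomial in $|x|$ and $1/\epsilon$.

A black-box bootstrapping procedure knows $r$ and learns about the scheme through *probes*. A probe of $x$ returns its type, its size, the names of its children and the value $\mathcal C(x)$. For an atom it also returns $Z(x)$. The reduction of [14, 15] is a procedure of this kind for schemes without products. It examines only descendants of its input, so it applies on any closed family.

Let $Q(n,r)$ be the least worst-case expected number of probes with which a randomised algorithm can approximate $Z(x)$ within ratio $3/2$, with probability at least $3/4$. The worst case is taken over all schemes, all counters within ratio $r$, and all $x$ with $l(x)\le n$. Without products, the corresponding quantity is polynomial in $n$ and $r$ by [15]. Our main result is the following.

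**Theorem 1.2** *There is an absolute constant $C$ such that, for all real $r\ge2$ and integers $n\ge12\lg r$,*
$$\tfrac12\,r^{-5}\Big(\frac n{\lg r}\Big)^{\lg r}\ \le\ Q(n,r)\ \le\ r^5n^C\Big(\frac n{\lg r}\Big)^{\lg r}.$$

The two inequalities follow from Theorems 2.3 and 3.1.

**Remarks** (a) For fixed $r$, the optimal exponent of $n$ is $\lg r+O(1)$. For $r=n^\beta$ with $\beta>0$ fixed, we get $Q(n,r)=n^{\beta(\lg n-\lg\lg n)+O(1)}$.

(b) There is a standard way of removing products. One keeps a stack of pending instances and always expands the smaller factor first. The stack then has at most $1+\lg n$ entries, and multiplying their estimates gives a counter within ratio $r^{1+\lg n}$ for a scheme without products. Applying [15] to this scheme gives the bound $n^{O(\lg r)}$ mentioned earlier. Theorem 1.2 shows that a loss of this kind is unavoidable, and determines its exponent.

## 2 Crude counters which cannot be improved

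We first describe a construction with free parameters. Different choices of the parameters then give all our lower bounds.

### 2.1 Amplifying a single witness

Fix integers $d\ge0$, $b_1,\dots,b_d\ge2$, $h_0\ge2$ and $a_0\ge1+\lceil\lg h_0\rceil$. For $1\le j\le d$ put
$$h_j=1+\frac{h_{j-1}^2-1}{b_j},\qquad a_j=2a_{j-1}+1+\lceil\lg b_j\rceil. \tag{2.1}$$

A *candidate* is a sequence $(w_d,\dots,w_1)$ of integers with $1\le w_j\le b_j$. There are $M=b_1\cdots b_d$ candidates, some of which may be *marked*. A *prefix of level* $j$ is a sequence $(w_d,\dots,w_{j+1})$. Thus candidates have level $0$, and the empty prefix has level $d$. The instances are as follows.

(i) For a candidate $w$, the instance $S(w)$ is the root of a balanced binary tree of unions over $h_0$ atoms. The first atom has one solution. Each of the others has one solution if $w$ is marked, and none otherwise. We call this tree the *block* of $w$. Its root has size $a_0$, and any other vertex of height $t$ has size $t+1$.

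(ii) For a prefix $w$ of level $j$, the instance $P(w)$ is a product of size $2a_j+1$, both of whose children are $S(w)$.

(iii) For a prefix $w$ of level $j\ge1$, the instance $S(w)$ is the root of a balanced binary tree of unions with leaves $P(w,1),\dots,P(w,b_j)$. We call these the *unions of level* $j$. A vertex of height $t$ has size $2a_{j-1}+1+t$, so $S(w)$ has size $a_j$.

The *root* $x^*$ of the scheme is $P(w)$ for the empty prefix $w$. Let $N(x)$ be the value of $Z(x)$ when nothing is marked. Define the counter $\mathcal C^*$ to be exact on the blocks, and to equal $h_jN(x)$ on the products of level $j$ and the unions of level $j+1$.

**Lemma 2.1** *Suppose that at most one candidate is marked. Then $\mathcal C^*$ is within ratio $h_j$ on the products of level $j$ and the unions of level $j+1$. If a candidate is marked, then $Z(x^*)=h_d^2N(x^*)$.*

**Proof** An instance with no marked block below it has $Z=N$. We claim that, if $w$ is the level $j$ prefix of the marked candidate, then $Z/N$ equals $h_j$ at $S(w)$, and hence $h_j^2$ at $P(w)$. For $j=0$ this follows from (i).

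Assume the claim at level $j$. Take a union of level $j+1$ whose subtree in (iii) has $t$ leaves, one of which lies above the marked block. All these leaves have the same value of $N$, so at this union
$$\frac ZN=\frac{(t-1)+h_j^2}{t}.$$
This lies in $[1,h_j^2]$, and by (2.1) it equals $h_{j+1}$ when $t=b_{j+1}$. The claim follows.

We have also shown that $N\le Z\le h_j^2N$ wherever $\mathcal C^*=h_jN$, which gives the stated ratio. □

**Lemma 2.2** *Consider algorithms which probe this scheme, with counter $\mathcal C^*$, and which are correct whenever at most one candidate is marked.*

(a) *Approximating $Z(x^*)$ within a ratio less than $h_d$, with probability $3/4$, takes at least $M/2$ probes in expectation.*

(b) *If $h_d\ge2$, generating an element of $R(x^*)$ within variation distance $1/4$ of the uniform distribution takes at least $M/4$ probes in expectation.*

**Proof** Compare a run with nothing marked to a run with only $w$ marked, using the same random choices. The runs agree until the block of $w$ is probed. So the first run probes this block with probability at least the variation distance between the two output distributions.

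In (a), the two intervals of acceptable answers are disjoint by Lemma 2.1, so the distance is at least $1/2$.

In (b), let $R_0$ be the solution set of $x^*$ when nothing is marked. The first run outputs an element of $R_0$ with probability at least $3/4$. The second does so with probability at most $h_d^{-2}+1/4\le1/2$. The distance is therefore at least $1/4$.

The blocks are disjoint, so summing over $w$ proves both statements. □

### 2.2 Lower bounds

The map $h\mapsto1+(h^2-1)/b$ has the fixed point $h=b-1$. At this point squaring and dilution balance, and we can add levels without weakening the counter.

**Theorem 2.3** *Let $r\ge2$ and $n\ge12\lg r$. Given a counter within ratio $r$, approximate counting within any ratio less than $\lfloor r\rfloor$, on instances of size at most $n$, requires at least*
$$\tfrac12\,r^{-5}(n/\lg r)^{\lg r}$$
*expected probes in the worst case. Generation within variation distance $1/4$ requires at least half this number.*

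**Proof** Take $h_0=h=\lfloor r\rfloor$ and $b_j=b=h+1$ for all $j$. Then every $h_j$ equals $h$, and $\mathcal C^*$ is within ratio $r$.

Take $a_0=1+\lceil\lg b\rceil$, which is at most $2+\lg r\le3\lg r$. By (2.1) we have $a_j+a_0=2(a_{j-1}+a_0)$, whence
$$l(x^*)=2a_d+1\le2^{d+2}a_0\le12\cdot2^d\lg r. \tag{2.2}$$
So $d=\lfloor\lg(n/(12\lg r))\rfloor$ gives $l(x^*)\le n$. Since $b>r$,
$$M\ge r^d\ge\Big(\frac n{24\lg r}\Big)^{\lg r}\ge r^{-5}\Big(\frac n{\lg r}\Big)^{\lg r}.$$
Now apply Lemma 2.2. □

**Remark** The same parameters force $r^d/2$ probes when products are nested only $d+1$ deep. For $r=n^\beta$, any unbounded nesting depth therefore rules out a polynomial black-box reduction. If the depth is bounded, so is the stack in Section 1.2, and the theorem of Sinclair and Jerrum still applies.

One might suspect that the example depends on allowing a large error on very small subinstances. It does not.

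**Theorem 2.4** *Fix $\beta>0$. Suppose the counter is within ratio $l(x)^\beta$ on each instance $x$. Counting within ratio $3/2$ on instances of size at most $n$ still requires $n^{(\beta/2)\lg n-O(1)}$ expected probes in the worst case.*

**Proof** Put $\tau=2^\beta$ and $\gamma=\tau^2/(\tau-1)$. Choose an integer $h_0\ge\gamma+2$ and an admissible $a_0\ge h_0^{1/\beta}$. Write $g_j=h_j-1$, and choose successively $b_j=\lceil(g_{j-1}+2)/\tau\rceil$.

By (2.1), $g_j=g_{j-1}(g_{j-1}+2)/b_j$. Hence
$$\tau g_{j-1}-\tau^2\le g_j\le\tau g_{j-1},$$
and induction gives $\gamma+\tau^j\le g_j\le\tau^jg_0$. It follows that $b_j\ge\max\{2,\tau^{j-2}\}$, that $\lg b_j=O(j)$, and that $2\le h_j\le\tau^jh_0$. Consequently $2^ja_0\le a_j=O(2^j)$.

Products of level $j$ and unions of level $j+1$ have size at least $2^ja_0$, and $(2^ja_0)^\beta\ge h_j$. By Lemma 2.1 the counter has the required accuracy. We may take $d=\lg n-O(1)$, and then $M\ge\tau^{d(d-3)/2}$. Lemma 2.2 completes the proof. □

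### 2.3 Consequences for polynomial time

Outside the probe model some assumption is needed, since if $\mathrm P=\mathrm{NP}$ all these counting problems can be approximated efficiently [16].

An *unambiguous problem* is given by a polynomial time predicate $V(z,w)$, where $w\in\{0,1\}^m$, the length $m$ is computable from $z$ in polynomial time, and $|z|\le m^{O(1)}$. For each $z$, at most one $w$ may satisfy $V$. The task is to decide whether one does. In this subsection $n$ denotes the length of an input string.

Call a function $\rho:\mathbb N\to\{2,3,\dots\}$ a *growing ratio* if it is non-decreasing, unbounded, polynomially bounded, and computable in time polynomial in its argument.

**Theorem 2.5** *For every unambiguous problem and growing ratio $\rho$, there is a branching self-reducible relation $R$ with the following properties.*

(a) *$R$ has a deterministic polynomial time counter within ratio $\rho(n)$.*

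(b) *Suppose that $R$ has a polynomial time randomised counter whose ratio is less than $\rho(n)$ for all large $n$, or a polynomial time generator within variation distance $1/4$. Then the unambiguous problem is decidable in randomised time $2^{o(m)}$. If $\rho(n)\ge n^\beta$ for some $\beta>0$, the time is $2^{O(\sqrt m)}$.*

**Proof** For each large $n$, use the parameters of Theorem 2.3 with $r=\rho(n)$, but take $d=\lfloor\lg n\rfloor$. Say that $z$ *fits* $n$ if $|z|\le n/3$ and $m\le d\lfloor\lg\rho(n)\rfloor$. In that case identify the first $2^m$ candidates with $\{0,1\}^m$, and mark $w$ if $V(z,w)$ holds.

An instance of the resulting scheme has an address of $O(\lg^2n)$ bits. Encode the pair consisting of $z$ and this address as a string of length exactly $n$. All other strings are atoms with no solutions. The sizes are polynomially bounded by (2.2), so this defines a branching self-reducible relation.

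At products of level $j$, the value $N_j$ of $N$ satisfies $N_0=1$ and $N_j=(bN_{j-1})^2$. These numbers have polynomially many bits. Thus $\mathcal C^*$ is computable in polynomial time, with at most one evaluation of $V$. Lemma 2.1 gives (a).

For (b), given $z$, let $n$ be the least sufficiently large power of two which $z$ fits. Since $\rho$ is unbounded, $\lg n=o(m)$. If $\rho(n)\ge n^\beta$, then $\lg n=O(\sqrt m)$. A better counter distinguishes $Z(x^*)=N(x^*)$ from $Z(x^*)=\rho(n)^2N(x^*)$, and so decides $z$ in time $n^{O(1)}$.

A generator also suffices. If a witness exists, then with probability at least $1/2$ it outputs a solution which would not be a solution with nothing marked. This event is recognisable in polynomial time, and is impossible if no witness exists. □

Taking $\rho(n)=1+\lfloor n^\beta\rfloor$, we obtain the opposite of the all-or-nothing behaviour in [14, Corollary 4.7].

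**Corollary 2.6** *Suppose that some unambiguous problem is not decidable in randomised time $2^{O(\sqrt m)}$. Then for each rational $\beta>0$ there is a branching self-reducible relation which has a deterministic polynomial time counter within ratio $1+n^\beta$, but no randomised polynomial time counter within ratio $1+O(n^{\beta'})$ for any $\beta'<\beta$.* □

The hypothesis holds, for example, unless discrete logarithms in prime-order subgroups of elliptic curves over $m$-bit fields can always be computed in randomised time $2^{O(\sqrt m)}$. Indeed, the order can be supplied with the input and checked. Whether the logarithm lies below a given bound is then an unambiguous problem.

If we restrict attention to a closed family, a more familiar assumption suffices. The *randomised exponential time hypothesis* (cf. [7]) asserts that, for some $\delta>0$, 3-SAT on $m$ variables has no randomised algorithm of time $O(2^{\delta m})$. Calabro, Impagliazzo, Kabanets and Paturi [2] proved that it implies the same assertion for 3-CNF formulae promised to have at most one satisfying assignment.

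**Corollary 2.7** *Assume the randomised exponential time hypothesis, and let $\rho$ be a growing ratio. There are a branching self-reducible relation and a closed family of its instances on which counting within ratio $\rho(n)$ is possible in deterministic polynomial time, but counting within any eventually smaller ratio is not possible in randomised polynomial time.*

**Proof** Carry out the construction of Theorem 2.5 with $z$ a 3-CNF formula and $w$ an assignment. The scheme is well defined however many candidates are marked. The instances whose formula has at most one satisfying assignment form a closed family, on which the proofs of (a) and (b) apply unchanged. A better counter would contradict the result of [2]. □

We do not claim that membership of this family can be tested efficiently.

## 3 An optimal bootstrapping procedure

We now show that no scheme is substantially harder than the one above.

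**Theorem 3.1** *There is an absolute constant $C$ with the following property. Let $r\ge2$, let $n\ge\lg r$ be an integer, and let $0<\epsilon\le1$. Given a counter within ratio $r$ and an instance $x$ with $l(x)\le n$, one can approximate $Z(x)$ within ratio $1+\epsilon$, with probability $3/4$, using an expected number of probes at most*
$$C\,r^5(n/\epsilon)^C(n/\lg r)^{\lg r}.$$
*If $Z(x)>0$, the same bound holds for generation within variation distance $\epsilon$.*

The algorithm is built on an unbiased estimator, in the tradition of Knuth [10]. It uses the splitting and random termination of particles familiar from Kahn and Harris [9] and Aldous and Vazirani [1]. Its staged random termination is similar in spirit to the debiasing method of Rhee and Glynn [13]. The new ingredient is the treatment of products whose factors have comparable sizes.

### 3.1 Unbiased trials

Put $k=\lceil\lg r\rceil$, and replace $r$ by $2^k$ until further notice. Let $U(x)=r\,\mathcal C(x)$, so that $Z\le U\le r^2Z$. In particular, $U(x)=0$ exactly when $Z(x)=0$. For the remaining instances put
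$$\phi(x)=Z(x)/U(x)\in[r^{-2},1].$$
We use the parameters
$$D=10^7,\qquad\alpha=k+200,\qquad c(l)=4r^5\Big(\frac{\max\{l,k\}}k\Big)^{\alpha},\qquad T(x)=D\,l(x)\,c(l(x)).$$
No attempt has been made to optimise the constants. Every procedure is called on an instance which has already been probed, and all calls use fresh randomness. The *cost* of a call is the number of probes it makes.

**Proposition 3.2** *There is a procedure* Trial$(x)$, *defined when $Z(x)>0$, whose output $Y\ge0$ and cost satisfy the following.*

**(t1)** $\mathrm E\,Y=\phi(x)$.

**(t2)** $\mathrm E\,Y^2\le D\,l(x)\phi(x)$.

**(t3)** *The expected cost is at most $c(l(x))\phi(x)$. If $l(x)\le k$, it is at most $r^3\phi(x)$.*

The proof is by induction on size, and we postpone it to Section 3.3. We first construct four auxiliary procedures. Their properties at an instance $x$ depend only on (t1)–(t3) at that same instance, so they will be available for the children in the inductive step.

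For $\lambda\ge0$, the procedure Batch$(x,\lambda)$ rounds $\lambda U(x)$ randomly to an adjacent integer $K$ with $\mathrm EK=\lambda U(x)$. It returns the sum of $K$ calls of Trial$(x)$. For $g>0$, the procedure Estimate$(x,g)$ returns Batch$(x,\lambda)/\lambda$, where $\lambda=D\,l(x)/g$.

**Lemma 3.3** *Suppose that $Z(x)=0$ or that* (t1)–(t3) *hold at $x$.*

(a) Batch$(x,\lambda)$ *has mean $\lambda Z$, variance at most $Dl\lambda Z$, and expected cost at most $c(l)\lambda Z$. If $l\le k$, the factor $c(l)$ may be replaced by $r^3$.*

(b) Estimate$(x,g)$ *has mean $Z$, variance at most $gZ$, and expected cost at most $TZ/g$.*

**Proof** If $Z=0$ then $K=0$, and there is nothing to prove. Otherwise the mean and cost in (a) follow from (t1) and (t3). Since $\operatorname{Var}K\le\mathrm EK$, the variance is
$$\mathrm EK\cdot\operatorname{Var}Y+\phi^2\operatorname{Var}K\le\lambda U\,\mathrm EY^2\le Dl\lambda Z.$$
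Part (b) follows by scaling. □

### 3.2 Upper estimates on a budget

Lemma 3.3 suggests that about $T$ probes should determine $Z$ within a constant factor. We need to know what can be achieved with a smaller budget $B$. The answer is an estimate which is seldom much too small, and which is too large by a factor of about $T/B$.

```
procedure Pass(x, B);
begin
    v := U(x);
    repeat 2k times begin
        g := v/2;
        run Estimate(x, g/16), abandoning it if the total
            cost of this pass is about to exceed B;
        if it is abandoned or returns more than g/2 then return v;
        v := g
    end;
    return v
end
```
*Figure 3.1: Lowering an upper estimate within a budget*

The procedure Bound$(x,B)$ returns the smaller of the results of two calls of Pass$(x,B)$.

**Lemma 3.4** *Suppose that $Z(x)>0$ and that* (t1)–(t3) *hold at $x$. For $B>0$,* Bound$(x,B)$ *costs at most $2B$, and its output $u>0$ satisfies*
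$$\mathrm E(Z/u)\le8,\qquad\mathrm E\,u\le128\,Z\,(1+T/B).$$

**Proof** Let $v$ be the output of one pass, and put $g_j=U/2^j$. Imagine that all the calls Estimate$(x,g_j/16)$, $1\le j\le2k$, are run to completion independently. Say that call $j$ *succeeds* if it returns at most $g_j/2$.

If $g_j\le Z$, then by Chebyshev's inequality call $j$ succeeds with probability at most
$$\frac{g_jZ/16}{Z^2/4}\le\frac14.$$
Let $j_0\ge0$ be least such that $g_{j_0}\le Z$. Then $j_0\le2k$ and $g_{j_0}>Z/2$. For $i\ge1$, the event $v=g_{j_0+i}$ requires calls $j_0+1,\dots,j_0+i$ to succeed. Hence
$$\mathrm E(Z/v)\le2+\sum_{i\ge1}2^{i+1}4^{-i}=4.$$
The reciprocal of a minimum is at most the sum of the reciprocals, so $\mathrm E(Z/u)\le8$.

Next put $s=64Z(1+T/B)$. We claim that $\Pr(v>t)\le s/t$ for all $t\ge s$. This is trivial if $t\ge U$. Otherwise let $j$ be least such that $g_j\le t$. Then $1\le j\le2k$ and $\sum_{i=1}^j1/g_i\le4/t$. If $v>t$, either one of the first $j$ calls does not succeed, or their total cost exceeds $B$. Markov's inequality gives
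$$\Pr(v>t)\le\sum_{i=1}^j\Big(\frac{2Z}{g_i}+\frac{16TZ}{Bg_i}\Big)\le\frac st.$$
The two passes are independent, so $\mathrm Eu\le s+\int_s^\infty(s/t)^2\,dt=2s$. □

Finally, Refine$(x)$ computes $u=$ Bound$(x,T(x))$ and returns Estimate$(x,u)$.

**Corollary 3.5** *Under the hypotheses of Lemma 3.4,* Refine$(x)$ *has mean $Z$, second moment at most $257Z^2$, and expected cost at most $10T$.*

**Proof** Condition on $u$ and apply Lemma 3.3(b). The mean is $Z$, and the second moment is at most $Z^2+Z\,\mathrm Eu\le257Z^2$. The expected cost is at most $2T+T\,\mathrm E(Z/u)\le10T$. □

**Proof of Theorem 3.1** One probe detects the case $Z(x)=0$. Otherwise average $\lceil4096/\epsilon^2\rceil$ calls of Refine$(x)$. By Chebyshev's inequality, the error is at most $\epsilon Z/2$ with probability at least $3/4$, and this implies ratio $1+\epsilon$. The expected cost is $O(T(x)/\epsilon^2)$. In terms of the original value of $r$,
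$$T(x)\le4D(2r)^5\,n\,(n/k)^{k+200}=O\big(r^5n^{202}(n/\lg r)^{\lg r}\big).$$

For generation, put $\eta=\epsilon/(3n)$ and build a derivation from the top. At a product, generate from both children independently. At a union, estimate the count of each child within ratio $1+\eta$, taking medians to reduce each failure probability to $\eta$. Then choose a child with probability proportional to its estimate.

Accurate estimates change the logarithm of the odds by at most $2\eta$, and hence the choice probability by at most $\eta/2$. Each choice can therefore be coupled with the correct one except with probability $3\eta$. A derivation contains at most $n$ unions, so the variation distance is at most $\epsilon$. The cost grows by a factor polynomial in $n/\epsilon$. □

### 3.3 The recursive procedure

It remains to prove Proposition 3.2. The procedure is shown in Figure 3.2. Subscripts $0$ and $1$ refer to the children of $x$. In step (4) we put
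$$G=\sqrt{T_0T_1},\qquad B_i=2^iG/r,$$
and let $I$ be the least positive integer with $B_I\ge T_1$.

```
procedure Trial(x);                     { l = l(x), U = U(x) }
begin
(1) if x is an atom or l ≤ k then
        compute Z(x) exhaustively and return Z(x)/U;
    probe the children, naming them so that l(x0) ≤ l(x1);
(2) if x is a union then
        return Batch(x0, 1/U) + Batch(x1, 1/U);
(3) if l(x0) ≤ max{k, l/4} then begin
        X := Batch(x0, U(x1)/U);
        return Batch(x1, X/U(x1))
    end;
(4) p := 1/l;  with prob 1 − p return 0;
    for i := 1 to I do begin
        u  := Bound(x0, B_i) · Bound(x1, B_i);
        p' := min{p, i²u/(lU)};
        with prob 1 − p'/p return 0;
        p  := p'
    end;
    return Refine(x0) · Refine(x1)/(pU)
end
```
*Figure 3.2: The unbiased trial*

The idea behind step (4) is as follows. While the budget is small, doubling it roughly halves the guaranteed overestimate of *each* factor. Our bound on the survival probability then falls by a factor of about four, while the work only doubles. The cost is thus governed by the first stages, and involves the geometric mean of $T_0$ and $T_1$.

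**Proof of Proposition 3.2** We use induction on $l=l(x)$, with one case for each numbered step. Since $\phi\ge r^{-2}$, probing the two children costs at most $2r^2\phi$. We also note that, for $l>k$,
$$c(l)-c(l-1)\ge4r^5k^{-\alpha}\,\alpha\,(l-1)^{\alpha-1}\ge4r^5. \tag{3.1}$$

(1) *Atoms and small instances.* Here $Y=\phi$, so (t1) and (t2) hold. An atom needs one probe. Exhaustive evaluation at size $l\le k$ needs at most $2^l-1$. In both cases the cost is at most $r\le r^3\phi$, which gives (t3).

(2) *Unions.* By Lemma 3.3, $Y$ has mean $\phi$ and variance at most $D(l-1)\phi$. Hence $\mathrm EY^2\le D(l-1)\phi+\phi^2\le Dl\phi$. The expected cost is at most $(2r^2+c(l-1))\phi$, and (3.1) gives (t3).

(3) *Products with a small factor.* Both children have solutions, because $x$ does. The variable $X$ has mean $\mu=Z_0U_1/U=\phi/\phi_1$ and variance at most $Dl_0\mu$. Given $X$, the output has mean $X\phi_1$ and variance at most $Dl_1X\phi_1$. Therefore $\mathrm EY=\phi$, and
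$$\mathrm EY^2\le Dl_1\phi+\phi_1^2(Dl_0\mu+\mu^2)\le(Dl_0+Dl_1+1)\phi\le Dl\phi.$$

Since $\mu\le r^2\phi$, the expected cost is at most
$$\big(2r^2+r^2c_0+c(l_1)\big)\phi,$$
where $c_0=r^3$ if $l_0\le k$, and $c_0=c(l_0)$ otherwise. If $l_0\le k$, then (3.1) gives (t3). If not, then $k<l_0\le l/4$ and $k<l_1\le l-l_0$. In this case
$$c(l)-c(l_1)\ge4r^5k^{-\alpha}\,l_0\,l^{\alpha-1}\ge4^{\alpha-1}c(l_0)\ge4r^2c(l_0)\ge2r^2+r^2c(l_0),$$
and (t3) holds again.

(4) *Balanced products.* Now $\max\{k,l/4\}<l_0\le l_1<3l/4$, and $T_0\le G\le T_1$. Imagine that the values $u_1,\dots,u_I$ of $u$ are drawn in advance, and put
$$p_0=1/l,\qquad p_i=\min\{p_{i-1},\ i^2u_i/(lU)\}.$$
Given these values, stage $i$ is executed with probability $p_{i-1}$, and the last line is executed with probability $p_I>0$. By Corollary 3.5, the conditional mean of $Y$ is $Z_0Z_1/U=\phi$. This proves (t1).

By Lemma 3.4 and independence, $\mathrm E(1/u_i)\le64/Z$. Hence
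$$\mathrm E(1/p_I)\le l+\sum_{i=1}^I\frac{lU}{i^2}\cdot\frac{64}Z\le\frac{129\,l}\phi.$$
It follows that
$$\mathrm EY^2\le257^2\phi^2\,\mathrm E(1/p_I)\le129\cdot257^2\,l\phi\le Dl\phi,$$
which is (t2).

For (t3), note that stage $i$ costs at most $4B_i$, and that the last line has expected cost at most $20T_1\le20B_I$. The total expected cost is therefore at most
$$2r^2\phi+\frac{4B_1}l+20\sum_{i=1}^IB_i\,\mathrm Ep_i. \tag{3.2}$$
Here $4B_1=8G/r\le8rG\phi$. Also $B_I\le2T_1$, by the minimality of $I$ and the fact that $B_1\le T_1$. Lemma 3.4 now gives
$$B_i\,\mathrm Ep_i\le\frac{128^2\,i^2\phi}l\,B_i\Big(1+\frac{T_0}{B_i}\Big)\Big(1+\frac{T_1}{B_i}\Big)\le\frac{128^2\,i^2\phi}l\,\big(4T_1+2^{-i}rG\big).$$
Since $\sum_{i\ge1}i^22^{-i}=6$, the quantity (3.2) is at most
$$\phi\Big(2r^2+\frac Dl\,\big(rG+I^3T_1\big)\Big). \tag{3.3}$$

We compare each term with $c(l)$. Since $\sqrt{l_0l_1}\le l/2$ and $l_1<3l/4$,
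$$G/l\le D\,2^{-\alpha}c(l),\qquad T_1/l\le D\,(3/4)^\alpha c(l).$$
Moreover $T_1/T_0=(l_1/l_0)^{\alpha+1}<3^{\alpha+1}$. So $2^I\le2r\sqrt{T_1/T_0}\le2^{k+\alpha+2}$, and $I\le2\alpha$. Finally, $2r^2\le c(l)/2$ and $r2^{-\alpha}=2^{-200}$. Thus (3.3) is at most
$$\phi\,c(l)\Big(\tfrac12+D^2\big(2^{-200}+8\alpha^3(3/4)^\alpha\big)\Big).$$
The function $8\alpha^3(3/4)^\alpha$ is decreasing for $\alpha\ge200$, and is less than $10^{-17}$ there. The bracket is therefore less than $1$. This proves (t3) and completes the induction. □

**Corollary 3.6** *Suppose that a branching self-reducible relation has a polynomial time randomised counter within a constant ratio on a closed family of instances. Then it has a f.p. randomised counter on that family.*

**Proof** For constant $r$, the expected number of probes in Theorem 3.1 is polynomial. Halt the algorithm if it exceeds one hundred times this bound. Reduce the failure probability of the given counter by taking medians, and store its answers. With probability at least $0.99$, all the stored answers are within ratio $r$. The algorithm then succeeds with probability at least $0.73$ overall, and a further median restores $3/4$.

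Each call of Trial makes a probe, so there are polynomially many arithmetic operations. The estimates are rational formulae of polynomial size in the counter's answers, and so have polynomial length. Comparisons with $B_i$ can be made by squaring. Coins with rational biases can be replaced by fair ones in a f.p. counter [14, Proposition 1.4]. □

Together, Corollaries 2.7 and 3.6 locate the boundary for closed families. A constant ratio can always be bootstrapped. Under the randomised exponential time hypothesis, no growing ratio can always be bootstrapped, however slowly it grows.

### 3.4 Concluding remarks

Three questions remain open.

First, Theorem 1.2 determines the exponent for fixed $r$ only up to an additive constant, and our constant is large. It would be interesting to know the exact exponent, even for $r=2$.

Secondly, we obtain a counter that is valid on *all* strings only from the hardness of an unambiguous problem. The exponential time hypothesis gives one on a closed family. The obstacle is that the fixed point $b-1$ is unstable, so a second witness can make the counts grow far beyond the permitted ratio. We do not know whether the restriction to a family can be removed.

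Finally, our hard relations are constructed for the purpose. It remains to be seen whether some naturally occurring class of recursive structures admits a polynomial-factor counter but no fully-polynomial one.
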